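# A tractability threshold for input-constrained robust receding horizon control with concave stages

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study closed loop min-max control of linear systems with polytopic input and disturbance constraints and an $\mathcal H_\infty$ cost. Let $N$ be the horizon, and let $\theta<1$ be a global bound on the curvature of the cost-to-go along the disturbance, relative to the disturbance weight $\gamma^2$. A sequence of nominal quadratic programs is shown to converge to the dynamic programming solution, with the cost error contracting by $1-(1-\theta)^N$ whatever the plant. This solves the problem exactly in polynomial time when $\theta=O(\log N/N)$. In contrast, for $\theta=N^{-a}$ with any fixed $0<a<1$, the problem is polynomially equivalent to Sink-of-Verifiable-Line, which is intractable under cryptographic assumptions. The equivalence holds for time-varying systems with one control, one disturbance and a bounded number of states, and for time-invariant systems of unrestricted dimension. If Sink-of-Verifiable-Line is subexponentially hard, polynomial time is already impossible for $\theta=(\log N)^c/N$, for some constant $c$.**

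Keywords: **Dynamic programming, robust control, min-max optimization, computational complexity.**

## I. INTRODUCTION

A robust predictive controller repeatedly minimizes a worst-case cost [1]. Good performance requires the minimization to be over feedback policies [2], and the central computational question is whether this can be done without exponential growth in the horizon. Scenario trees [3] have such growth. Parametric methods [4], [5] construct a partition of the whole state space, and affine policies [6] restrict the controller.

Buerger, Cannon and Kouvaritakis [7], [8] observed that, if $\gamma$ makes every disturbance maximization concave, the dynamic programming solution is determined by optimality conditions along one trajectory. Their active set solver takes $O(N)$ operations per iteration. Its iteration count was assessed empirically, and concavity was assumed because it appeared difficult to check [7, Remark 3]. This leaves open how much concavity is needed to make the problem tractable.

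Existing hardness results for quadratic optimization do not answer this question. They concern global optimization at treewidth two [9], Karush-Kuhn-Tucker (KKT) points of quadratic programs (QPs) [10], and stationary points of quadratic min-max problems [11]. None of them imposes concavity of the stages.

This paper shows that the deciding quantity is the relative curvature accumulated over the horizon, rather than the margin at any one stage. Given global bounds $\theta_k<1$, we solve the problem in time polynomial in its size and in $\prod_k(1-\theta_k)^{-1}$ (Section III). We then encode Sink-of-Verifiable-Line [12], [13] in problems with $\theta_k\le N^{-a}$, for any fixed $0<a<1$ (Section IV). Time-varying systems of bounded dimension suffice, so the horizon is a source of difficulty even when the dimension is not. The construction also shows that checking concavity is coNP-hard.

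The hard instances have coefficients with polynomially many digits and exponentially large range. No hardness is claimed for a single fixed time-invariant plant.

## II. PROBLEM STATEMENT

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+D_kw_k,\qquad u_k\in\mathcal U_k,\quad w_k\in\mathcal W_k, \tag{1}$$
where each constraint set is a bounded polytope of the form $\{v:Fv\le\mathbf 1\}$. Given $Q_k,P\succeq0$, $R_k\succ0$ and $\gamma>0$, let $V_N(x)=\frac12\|x\|_P^2$ and, for $k=N-1,\dots,0$,
$$\hat V_k(y)=\max_{w\in\mathcal W_k}\ V_{k+1}(y+D_kw)-\tfrac12\gamma^2\|w\|^2, \tag{2a}$$
$$V_k(x)=\min_{u\in\mathcal U_k}\ \tfrac12\|x\|_{Q_k}^2+\tfrac12\|u\|_{R_k}^2+\hat V_k(A_kx+B_ku). \tag{2b}$$
These functions are convex. The task is to compute the minimizer $u_0^*$ in (2b) for $k=0$ and a given $x_0$.

All data, including $\gamma^2$ and $x_0$, are rational, and $N$ is counted in unary in the problem size. The setting of [7] is the time-invariant case in which $P$ is the unconstrained infinite horizon cost matrix.

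*Assumption 1:* For all $k$, $x$ and $u\in\mathcal U_k$, the maximand in (2a) with $y=A_kx+B_ku$ is strictly concave on $\mathcal W_k$.

*Definition 1:* Problem (2) has *curvature bounds* $\theta_0,\dots,\theta_{N-1}\in[0,1)$ if, for all $k$ and $y$,
$$w\mapsto V_{k+1}(y+D_kw)-\tfrac12\theta_k\gamma^2\|w\|^2\quad\text{is concave on }\mathbb R^{n_w}. \tag{3}$$
In that case we write $C=\prod_{k=0}^{N-1}(1-\theta_k)^{-1}$.

Condition (3) implies Assumption 1. In the notation of [7], it says that $D^TP_kD\preceq\theta_k\gamma^2I$ on every full-dimensional region of the cost-to-go. The bounds are supplied with the problem and are promised to be valid.

We denote the total cost of sequences $\mathbf u,\mathbf w$ by
$$J(\mathbf u,\mathbf w)=\tfrac12\|x_N\|_P^2+\tfrac12\sum_{k=0}^{N-1}\big(\|x_k\|_{Q_k}^2+\|u_k\|_{R_k}^2-\gamma^2\|w_k\|^2\big).$$

## III. SOLUTION VIA NOMINAL QUADRATIC PROGRAMS

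We first record the optimality conditions in the form needed later. We then analyse an iteration that solves only nominal control problems, and estimate its cost.

### A. Optimality conditions

List the scalar components of the moves $u_0,w_0,\dots,u_{N-1},w_{N-1}$ as $z=(z_1,\dots,z_m)$. A *prefix* is an initial segment $p$ of an admissible $z$. An optimal completion of $p$ is obtained by finishing the current move optimally and then following (2). The first part of the next lemma is essentially [7, Lemma 1].

*Lemma 1:* Under Assumption 1, each $V_k$ is continuously differentiable and each prefix has a unique optimal completion $z^*(p)$. Moreover:

(i) An admissible completion equals $z^*(p)$ if and only if, in every move, the components not fixed by $p$ satisfy the KKT conditions for minimizing (controls) or maximizing (disturbances) $J$ with all other components held fixed.

(ii) An integer $\Delta$ can be computed in polynomial time such that $z^*$ is $\Delta$-Lipschitz in the maximum norm. If $q$ is a positive integer and $qp$ is integral, then $qz^*(p)$ has a common denominator at most $\Delta$.

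*Proof:* Use backward induction over the moves. Suppose that the value after a move is differentiable, and that its gradient is the partial gradient of $J$ at the optimal completion. The problem for that move is strictly convex or strictly concave. Its solution is therefore unique and is characterized by the stated KKT conditions. Danskin's theorem transfers differentiability and the gradient formula to the preceding value. This proves (i).

For prefixes of a given length, each active set in (i) defines a polyhedron in $p$, $z$ and the multipliers. Its coefficients have polynomial length, and its $z$-component is unique given $p$. Cramer's rule bounds the denominators. The sensitivity bound for linear inequalities [15, Ch. 10] gives a Lipschitz constant of polynomial length on each polyhedron. Any segment of prefixes is covered by finitely many closed subsegments belonging to these polyhedra, which gives (ii). □

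### B. Iteration and convergence rate

Let $\Phi(\mathbf w)=\min_{\mathbf u}J(\mathbf u,\mathbf w)$ be the optimal constrained cost when the disturbance is known in advance. This function need not be concave. The following is the standard difference-of-convex iteration [14] for maximizing it. What is new is its global rate of convergence to the closed loop solution.

*Algorithm 1:* Start from any admissible $\mathbf w$.

(i) Solve the convex QP defining $\Phi(\mathbf w)$, obtaining $\mathbf u$ and $x_1,\dots,x_N$.

(ii) Set $\lambda_{N-1}=Px_N$ and $\lambda_{k-1}=Q_kx_k+A_k^T\lambda_k$.

(iii) Let $w_k^+$ maximize $\chi_k(w)=\lambda_k^TD_kw-\frac12\gamma^2\|w\|^2$ over $\mathcal W_k$. Set $\epsilon_k=\chi_k(w_k^+)-\chi_k(w_k)$ and $E=\sum_k\epsilon_k$.

(iv) Stop if $2(C-1)E$ is below the required tolerance. Otherwise set $\mathbf w:=\mathbf w^+$ and return to (i).

*Theorem 2:* If (3) holds, every iteration satisfies
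$$E\le\Phi(\mathbf w^+)-\Phi(\mathbf w)\le V_0(x_0)-\Phi(\mathbf w)\le CE, \tag{4a}$$
$$\|u_0-u_0^*\|_{R_0}^2\le2(C-1)E. \tag{4b}$$
Hence each iteration multiplies $V_0(x_0)-\Phi(\mathbf w)$ by at most $1-1/C$.

*Proof:* The function $J+\frac12\gamma^2\|\mathbf w\|^2$ is jointly convex, with gradient $D_k^T\lambda_k$ in $w_k$. Together with the optimality of $\mathbf u$, this gives the first inequality in (4a). The second holds because the optimal feedback policy costs at most $V_0(x_0)$ against any fixed disturbance.

Put $y_k=A_kx_k+B_ku_k$ and
$$s_k=\hat V_k(y_k)-V_{k+1}(x_{k+1})+\tfrac12\gamma^2\|w_k\|^2,\qquad d_k=\sum_{j\ge k}(s_j-\epsilon_j).$$
We claim that, for all $x$,
$$V_k(x)\ge V_k(x_k)+\lambda_{k-1}^T(x-x_k)-d_k. \tag{5}$$
This holds for $k=N$ with $d_N=0$. If it holds for $k+1$, choosing $w_k^+$ in (2a) gives
$$\hat V_k(y)\ge\hat V_k(y_k)+\lambda_k^T(y-y_k)-d_k.$$
Step (i) ensures that $(R_ku_k+B_k^T\lambda_k)^T(u-u_k)\ge0$ on $\mathcal U_k$. The minimand in (2b) is therefore at least
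$$V_k(x_k)+\lambda_{k-1}^T(x-x_k)+\tfrac12\|u-u_k\|_{R_k}^2-d_k.$$
This proves (5). It also shows that $d_k\ge0$ and $\|u_0^*-u_0\|_{R_0}^2\le2d_0$.

Next let $e=D_k^T(\nabla V_{k+1}(x_{k+1})-\lambda_k)$. By (5) and (3), for all $v$,
$$-d_{k+1}\le V_{k+1}(x_{k+1}+D_kv)-V_{k+1}(x_{k+1})-\lambda_k^TD_kv\le e^Tv+\tfrac12\theta_k\gamma^2\|v\|^2. \tag{6}$$
Thus $\|e\|^2\le2\theta_k\gamma^2d_{k+1}$.

Let $w'$ attain $\hat V_k(y_k)$, and put $a=\gamma\|w'-w_k^+\|/\sqrt2$. Strong concavity of $\chi_k$ gives
$$\chi_k(w')-\chi_k(w_k)\le\epsilon_k-a^2,\qquad \gamma\|w'-w_k\|/\sqrt2\le a+\sqrt{\epsilon_k}.$$
Using (6) with $v=w'-w_k$ to bound $s_k$, and then maximizing over $a$, we obtain
$$d_k\le\Big(\sqrt{d_{k+1}}+\sqrt{\theta_k}\,(a+\sqrt{\epsilon_k})\Big)^2-a^2\le\frac{\big(\sqrt{d_{k+1}}+\sqrt{\theta_k\epsilon_k}\big)^2}{1-\theta_k}.$$

Write $C_k=\prod_{j\ge k}(1-\theta_j)^{-1}$ and $E_k=\sum_{j\ge k}\epsilon_j$. If $d_{k+1}\le(C_{k+1}-1)E_{k+1}$, the Cauchy-Schwarz inequality gives
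$$d_k\le\frac{C_{k+1}-1+\theta_k}{1-\theta_k}E_k=(C_k-1)E_k.$$
Hence $d_0\le(C-1)E$, which proves (4b). Finally, inserting $u_k$ in (2b) and summing over $k$ gives $V_0(x_0)-\Phi(\mathbf w)\le\sum_ks_k=d_0+E\le CE$. □

*Remark 3:* In particular $V_0(x_0)=\max_{\mathbf w}\Phi(\mathbf w)$, so advance knowledge of the disturbance would not improve the worst-case cost. Relations between open and closed loop solutions are classical for unconstrained games [16]. Theorem 2 needs no stability assumption, and its rate involves no other condition number.

### C. Computation

*Corollary 4:* Under (3), $u_0^*$ can be computed exactly in time polynomial in $C$ and the problem size. For fixed $c$, this is polynomial time whenever $\theta_k\le\min\{\frac12,\,c\ln N/N\}$ for all $k$.

*Proof:* The initial cost error is at most exponential in a polynomial of the size. By (4), after $C$ times a polynomial number of iterations, $u_0$ is within $1/(4\Delta^2)$ of $u_0^*$. Continued fractions then recover $u_0^*$, by Lemma 1(ii).

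The iterates are bounded, and they solve convex QPs whose matrices do not change. By Cramer's rule, each iteration adds only polynomially many bits to their common denominator. For the last claim, $C\le\exp(2\sum_k\theta_k)\le N^{2c}$. □

## IV. HARDNESS ABOVE THE THRESHOLD

After reducing (2) to a line-following problem, we prove the converse in four steps. The line is encoded in a smooth dynamic program with bounded memory. Exponentially fine splines are represented exactly by short quadratic programs. These splines make the dynamic program quadratic while preserving its second derivatives. Finally the result is put in the form (1)-(2) with small curvature.

A positive number is called *moderate* if it has an upper bound $2^{\mathrm{poly}(n)}$ computable in polynomial time, where $n$ is the input size. *Bounded* width or dimension means bounded by an absolute constant.

### A. Verifiable lines

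*Definition 2 ([12]):* An instance of Sink-of-Verifiable-Line (SVL) consists of a string $v_0$, an integer $T$ in binary, and Boolean circuits $S$ and $\mathrm{Ver}$. It is promised that, for $0\le i\le T$, $\mathrm{Ver}(i,v)=1$ if and only if $v=v_i:=S^i(v_0)$. The task is to find $v_T$.

SVL has no polynomial time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist [12]. The reductions in [13, Sec. 3] show that it is complete for the class PromiseUEOPL. This class contains the P-matrix linear complementarity problem and the problem of finding the sink of a unique sink orientation. These facts serve only to interpret our results.

The next proof uses the recursion stack as a position on the line, as in [17].

*Lemma 5:* Under Assumption 1, problem (2) reduces to SVL in polynomial time.

*Proof:* We compute $z^*(p)$ recursively, returning $p$ if it has length $m$. Otherwise let $q$ be the common denominator of $p$, and let $I$ be the interval of admissible next components. Form a grid from the left endpoint of $I$ and the multiples of $\eta=1/(4q\Delta^3)$ in $I$.

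The function $t\mapsto J(z^*(p,t))$ is strictly convex or strictly concave on $I$. Bisection on differences between neighbouring grid values thus finds, with polynomially many recursive calls, a point $t$ within $\eta$ of the optimum. By Lemma 1(ii), $qz^*(p,t)$ is within $1/(4\Delta^2)$ of $qz^*(p)$, which continued fractions recover. Denominators grow by a factor of at most $4\Delta^3$ per level, so all arguments have polynomial length.

Pad the procedure so that every non-leaf invocation makes exactly $b$ calls, with $b$ polynomial, and let $T=b^m$. For $i<T$, let $v_i$ list, in a canonical encoding, the answers already received by the $m$ invocations that are open at leaf call number $i$. The lengths of these lists are the base-$b$ digits of $i$. Let $v_T$ be the final answer.

Passing from $v_i$ to $v_{i+1}$ takes polynomial time. To verify $v_i$, replay the open invocations from the root, and check each listed answer by linear programming using Lemma 1(i). Uniqueness of the answers gives the promise. □

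### B. A smooth dynamic program of bounded width

Fix three $C^3$ piecewise polynomials with rational data, bounded by 2 in magnitude and constant on their unbounded pieces:

- a nondecreasing step $\mathrm{st}$, equal to 0 for $t\le-1$ and to 1 for $t\ge1$;
- a nondecreasing function $\mathrm{sat}$, equal to $t$ on $[-1,1]$;
- a function $\mathrm{sq}$, equal to $t^2$ on $[-1,1]$.

*Definition 3:* A *network* is a sequence of scalar variables $z_1,\dots,z_m$ with an affine payoff $G_m(z)$. Each variable is either a *choice* in $[-1,1]$ or a *gate* $z_k=\tau_k(z_{<k})=\psi(\xi_k(z_{<k}))$. Here $\xi_k$ is affine and $4\psi\in\{\mathrm{st},\mathrm{sat},\mathrm{sq}\}$. For all $p\in\mathbb R^{k-1}$, set
$$G_{k-1}(p)=\max_{|z|\le1}G_k(p,z)\quad\text{or}\quad G_{k-1}(p)=G_k(p,\tau_k(p))$$
respectively. The *width* is the maximum over $k$ of the number of variables among $z_1,\dots,z_k$ read by gates after $k$.

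The network is *regular* if two conditions hold. First, a moderate $\Lambda$ bounds the derivatives of orders one to three of every $G_k$ and $\tau_k$. Second, for each choice and each real $p$, $G_k(p,\cdot)$ is 1-strongly concave on $[-1,1]$ and has its maximizer in $[-\frac12,\frac12]$.

Using differences of rescaled steps, fix bumps $\beta_1,\beta_2,\beta_3$ with values in $[0,1]$. We require that $\beta_1=1$ near 0, that $\beta_{i+1}=1$ on the support of $\beta_i$, and that $\beta_3=0$ outside $(-\frac14,\frac14)$. Let $L=2^d$.

*Lemma 6:* Given a Boolean circuit for an integer function $g$ on $\{0,\dots,L-1\}^2$, one can construct in polynomial time a sequence of gates of bounded width that evaluates
$$\sum_{c,c'}g(c,c')\,\beta_i(a-c)\,\beta_j(b-c')$$
exactly, for all real $a,b$. The same holds for one argument.

*Proof:* Call an affine function of boundedly many variables a register. A register of moderate magnitude can be copied to one variable by a scaled $\mathrm{sat}$ gate. The product of two such registers is a combination of two scaled $\mathrm{sq}$ gates. It therefore suffices to use affine operations, products and steps on boundedly many registers.

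Start with $t=L\,\mathrm{sat}(a/L)$, $c=0$ and $\phi=1$. For $l=d-1,\dots,0$, put $x=t-2^l+\frac12$ and update
$$t:=t-2^l\mathrm{st}(8x),\qquad c:=c+2^l\mathrm{st}(8x),\qquad \phi:=\phi\,[\mathrm{st}(16x-3)+\mathrm{st}(-16x-3)].$$
If $a$ is within $\frac14$ of an integer in $\{0,\dots,L-1\}$, then $|x|\ge\frac14$ throughout. At the end $c$ is that integer, $\phi=1$ and $t=a-c$. For any other $a$, either $\phi=0$, or every digit $\mathrm{st}(8x)$ is 0 or 1 and finally $|t|>\frac14$. Hence $\phi\beta_i(t)=\sum_{l=0}^{L-1}\beta_i(a-l)$, and $c$ is exact whenever this sum is nonzero. Treat $b$ in the same way.

Now evaluate the circuit, keeping its wires as the binary digits of one register. A wire is read by the same digit extraction on a copy, and written by adding a multiple of a power of two. Multiply the output by the two bump sums. Even when the digits are inexact they lie in $[0,1]$, so all registers remain moderate. □

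The next construction halves the line recursively, an idea used for a discrete problem in [13]. Here the two halves share a single continuation, and only three real numbers are passed to it.

*Lemma 7:* Given an SVL instance, encode $(i,v_i)$ as an integer $c_i\in\{0,\dots,L-1\}$. One can construct in polynomial time a regular network of bounded width whose first variable is a choice, with
$$G_1(z_1)=-\tfrac12z_1^2+z_1c_T/(2L)\quad\text{on }[-1,1].$$

*Proof:* Let $\mathcal C=\{c_0,\dots,c_T\}$ and $S_\ell(c_i)=c_{\min\{i+2^\ell,T\}}$. For $a\in\mathbb R$ and $s\in\mathbb R^2$, define
$$Y_\ell(a,s)=\sum_{c\in\mathcal C}\beta_1(a-c)\big[\mathrm{sat}(s_1)S_\ell(c)+\mathrm{sat}(s_2)S_\ell(c)^2\big].$$
Then $|Y_\ell|\le4L^2$, and gates evaluate $Y_0$ by Lemma 6. We express $Y_\ell$ through one choice and one use of $Y_{\ell-1}$.

Write $\bar c=S_{\ell-1}(c)$. The pairs $(c,\bar c)$ with $c\in\mathcal C$ can be recognized using $\mathrm{Ver}$. Lemma 6 thus evaluates
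$$[g]_i=\sum_{c\in\mathcal C}g(c)\beta_i(a-c),\qquad [g]_{ij}=\sum_{c\in\mathcal C}g(c,\bar c)\beta_i(a-c)\beta_j(b-\bar c)$$
for the polynomials $g$ below.

Fix a moderate integer $M\ge1+4L^2\max|\beta_1''|$ and let $M'=2ML+2$. Level $\ell$ receives $(a,s)$, makes a choice $z$, and sets $b=2Lz$. Only then does it compute $\phi=[1]_2$ and
$$\begin{aligned}
a'&=[c]_3+[\bar c-c]_{32},\\
M's'&=(1-[1]_{33})\big(M\phi b,\ -\tfrac12M\phi^2\big)+[1]_{11}\big(\mathrm{sat}(s_1),\mathrm{sat}(s_2)\big),\\
r&=-\tfrac12Mb^2+M\phi b\,[\bar c]_{33}-\tfrac12M\phi^2[\bar c^2]_{33}.
\end{aligned}$$
For $|b|\le2L$ we have $s'\in[-1,1]^2$. With $c$ an element of $\mathcal C$ nearest to $a$, we claim that
$$r+M'Y_{\ell-1}(a',s')=-\tfrac12M(b-\phi\bar c)^2+\beta_1(b-\bar c)\,Y_\ell(a,s). \tag{7}$$
If $\phi=0$, then $s'=0$ and both sides equal $-\frac12Mb^2$. Otherwise $\beta_3(a-c)=1$, and there are three cases.

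- If $\beta_3(b-\bar c)<1$, then $a'=c$ and $[1]_{11}=0$. The continuation supplies the fraction $1-\beta_3(b-\bar c)$ of $M\phi b\bar c-\frac12M\phi^2\bar c^2$ that is missing from $r$.
- If $\beta_3(b-\bar c)=1$ and $\beta_1(b-\bar c)=0$, then $r=-\frac12M(b-\phi\bar c)^2$ and $s'=0$.
- If $\beta_1(b-\bar c)>0$, then $r$ is the same square and $a'=\bar c$. Now use $S_{\ell-1}(\bar c)=S_\ell(c)$.

This proves (7). Its right side is 1-strongly concave in $b$. Since $Y_\ell(a,s)\ne0$ implies $\phi=1$, its maximizer is $b=\phi\bar c\in[0,L]$ and its maximum is exactly $Y_\ell(a,s)$.

The network chooses $z_1$, sets $a=c_0$ and $s=(z_1/(2L),0)$, runs levels $d,\dots,1$, and evaluates $Y_0$. Its payoff is the sum of $-\frac12\mathrm{sq}(z_1)$, the rewards $(M')^{d-\ell}r$ of the levels, and $(M')^dY_0$. Since $S_d(c_0)=c_T$, the formula for $G_1$ follows.

For $k\ge1$, each $G_k$ is an affine function plus a moderate multiple of some $Y_\ell$, composed with a sequence of gates. By the chain rule its first three derivatives are moderate. Identity (7) holds for all real $(a,s)$, so the network is regular. □

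### C. Exact representation of fine splines

Let $H$ be the Huber function, equal to $t^2/2$ for $|t|\le1$ and to $|t|-\frac12$ otherwise. It satisfies
$$H(t)=\max_{|z|\le1}\big(tz-\tfrac12z^2\big),\qquad -H(t)=\min_{|u|\le1}\big(\tfrac12u^2-tu\big). \tag{8}$$

*Definition 4:* A *program* is a function $f=q-\sum_i\kappa_iH(\xi_i)$ of parameters and of ordered scalar variables, each confined to a compact interval. Here $q$ is a quadratic polynomial, the $\xi_i$ are affine, and $\kappa_i>0$. The *stage function* $F_k$ is the maximum of $f$ over the variables after the $k$th, and the program *realizes* $F_0$.

The program is *regular* if, for a moderate $\Omega$, each $\nabla F_k$ is globally $\Omega$-Lipschitz, and $F_k$ is $\Omega^{-1}$-strongly concave in the $k$th variable on its interval for all real earlier arguments. Its *width* is the maximum over $k$ of the number of parameters and variables up to $k$ that share a monomial or a Huber term with a variable after $k$.

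Write $|||e|||$ for the larger of $\sup\|\nabla e\|$ and the Lipschitz constant of $\nabla e$. The next lemma combines Schoenberg's spline approximation [18] with repeated folding, familiar from neural network approximation [19]. The folds must be exact, since even slightly misplaced knots would spoil the second derivative.

*Lemma 8:* Fix a $C^3$ piecewise polynomial $g$ with rational data that is affine on its unbounded pieces. For $h$ a negative power of two, one can construct, in time polynomial in $\log(1/h)$, a regular program of bounded width realizing a function $\hat g$ with $|||\hat g-g|||=O(h)$.

*Proof:* Let $B$ be the centred quadratic B-spline, supported on $[-\frac32,\frac32]$, and put
$$\hat g(t)=\sum_{j\in\mathbb Z}g(jh)B(t/h-j).$$
Then $\hat g'$ is a convex combination of nearby difference quotients of $g$. On each cell, $\hat g''$ is a nearby second difference quotient. This gives the error bound.

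Call a $C^1$ quadratic spline *simple* if it has boundedly many knots and is affine on its unbounded pieces. It is an affine function plus a linear combination of Huber functions of affine arguments, so (8) realizes it. Sums are realized by concatenating programs.

*Decomposition.* Split the indices $j$ according to the pieces of $g$. The two infinite ranges give simple splines. Split each finite range into $O(\log(1/h))$ blocks whose lengths are powers of two, and split each block by residue modulo 4.

On each resulting set, $g(jh)$ is a multilinear polynomial of bounded degree in the binary digits of the offset of $j$ within its block. It has polynomially many monomials. Each monomial fixes some digits to 1 and leaves the others free. After an affine change of $t$, its contribution is
$$\sum_{\pm}\tau(t\pm d_1\pm\dots\pm d_r),\qquad d_i\ge\rho+\sum_{l<i}d_l,\qquad \rho+\sum_ld_l\le1, \tag{9}$$
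where $\tau$ is an even simple spline supported on $[-\rho,\rho]$. The spacing condition holds because, in units of $h$, $\rho=\frac32$ and the $d_i$ are increasing powers of two starting from at least 2. It remains to realize (9) for $r\ge1$.

*One fold.* Suppose that $\varphi'$ is $(M/4)$-Lipschitz, and let
$$\mathcal E\varphi(t)=\max_{z\in\mathbb R}\ \varphi(z)-\tfrac12M(z-t)^2.$$
The map $z\mapsto t=z-\varphi'(z)/M$ is an increasing bijection, and $\mathcal E\varphi(t)=\varphi(z)-\varphi'(z)^2/(2M)$. Hence $\mathcal E$ preserves supporting intervals. It commutes with translations, and with sums of functions supported on intervals with disjoint interiors.

If $\varphi$ is supported on $[0,1]$, then for all real $t$,
$$\mathcal E\varphi(|t|)=\max_{z_1,z_2\in[0,1]}\ \varphi(z_1+z_2)-\tfrac12M(z_1^2+z_2^2)+Mt(z_1-z_2)-MH(t). \tag{10}$$
Indeed, the maximand is $(M/2)$-strongly concave in $(z_1,z_2)$, and by symmetry we may take $t\ge0$. For $t\le1$, take $z_2=0$ and $z_1\in[0,1]$ with $t=z_1-\varphi'(z_1)/M$. The derivative in $z_1$ vanishes, and that in $z_2$ is $2\varphi'(z_1)-Mz_1\le0$. This point is therefore optimal, and its value is $\mathcal E\varphi(t)$. For $t\ge1$, the point $(1,0)$ satisfies the KKT conditions and has value zero.

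*Repeated folds.* Let $\lambda$ be a Lipschitz constant of $\tau'$ and take $M=8r\lambda$. Define $\tau_0,\dots,\tau_r$ by
$$\tau_i\big(t+(r-i)\tau'(t)/M\big)=\tau(t)+(r-i)\tau'(t)^2/(2M).$$
These are even simple splines with rational data, supported on $[-\rho,\rho]$, with $2\lambda$-Lipschitz derivatives. They satisfy $\mathcal E\tau_i=\tau_{i+1}$ and $\tau_r=\tau$.

Set $\varphi_0=\tau_0$ and $\varphi_i(t)=(\mathcal E\varphi_{i-1})(|t|-d_i)$. By induction,
$$\varphi_i(t)=\sum_\pm\tau_i(t\pm d_1\pm\dots\pm d_i),$$
so $\varphi_r$ is (9). Each $\varphi_i$ is realized by (10), with the program for $\varphi_{i-1}$ evaluated at $z_1+z_2-d_i$.

Only consecutive pairs of variables interact, so the width is bounded. Up to terms in earlier variables, the stage functions of a pair are the maximand in (10) and its maximum over $z_2$. The program is therefore regular. □

### D. From networks to programs

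Gates will be enforced by penalties, as in [10]. Lemma 8 lets us control second derivatives as well as gradients.

*Lemma 9:* Consider a regular network of bounded width, with $\Lambda$ larger than a suitable absolute constant. It can be converted in polynomial time into a regular program of bounded width. For each choice $z_k$, the stage function is $\hat G_k$ plus a function of the earlier variables, where $|||\hat G_k-G_k|||\le\Lambda^{-9}$.

*Proof:* Put $\varepsilon_k=\Lambda^{-9(k+1)}$ and $M=1/\varepsilon_m$. For a gate $z_k=\psi(\xi_k)$, let $\Psi'=\psi$ and consider
$$-\tfrac12Mz_k^2+\frac M\eta\big[\Psi(\xi_k+\eta z_k)-\Psi(\xi_k)\big]-\tfrac12M\psi(\xi_k)^2. \tag{11}$$
The middle term equals $Mz_k\int_0^1\psi(\xi_k+s\eta z_k)\,ds$. On $|z_k|\le2$, expression (11) thus differs from $-\frac12M(z_k-\tau_k)^2$ by a moderate multiple of $\eta$ in $|||\cdot|||$.

Apply Lemma 8 to $\Psi$, $-\Psi$ and $-\psi^2$. For suitable moderate $1/\eta$ and $1/h$, this realizes a function $\hat E_k$ within $\varepsilon_m$ of that penalty on $|z_k|\le2$.

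Let every $z_k$ range over $[-1,1]$. Add these programs to the payoff, placing the auxiliary variables of gate $k$ directly after $z_k$. Set $\hat E_k=0$ for choices, $\hat G_m=G_m$, and
$$\hat G_{k-1}=\max_{|z_k|\le1}(\hat G_k+\hat E_k).$$
We prove $|||\hat G_k-G_k|||\le\varepsilon_k$ by backward induction. The errors may be assumed smooth, because their bounds survive mollification and uniform limits. If $F(p,z)$ has a strongly concave interior maximum in $z$, its maximum value has gradient $F_p$ and Hessian
$$F_{pp}-F_{pz}F_{zp}/F_{zz}. \tag{12}$$

At a choice, the perturbed objective is $\frac12$-strongly concave. Its maximizer moves by at most $2\varepsilon_k$ and remains interior. The first and second derivatives at the maximizer change by $O(\Lambda\varepsilon_k)$, so (12) gives a new error of $O(\Lambda^3\varepsilon_k)$.

At a gate, substitute $z_k=\tau_k(p)+y$. The objective becomes
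$$G_k(p,\tau_k(p)+y)-\tfrac12My^2+e(p,y),\qquad |||e|||=O(\Lambda^2\varepsilon_k).$$
The first term has derivatives of orders one to three bounded by $O(\Lambda^4)$. The objective is therefore $(M/2)$-strongly concave in $y$, with maximizer $y=O(\Lambda/M)$. This is interior since $|\tau_k|\le\frac12$. By (12) and $1/M\le\varepsilon_k$, its value differs from $G_k(p,\tau_k(p))$ by $O(\Lambda^8\varepsilon_k)$ in $|||\cdot|||$. In both cases the new error is at most $\varepsilon_{k-1}$.

The stage function of $z_k$ is $\hat G_k+\sum_{j\le k}\hat E_j$, which we have just shown to be strongly concave in $z_k$. An auxiliary variable has its stage function from Lemma 8, plus functions of earlier variables with moderate gradient Lipschitz constants. Regularity and bounded width follow. □

### E. Construction of the control problem

We use two forms of problem (2), both with box constraints.

- **Form I:** the system is time-varying, $n_u=n_w=1$, and $n_x$ is bounded.
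- **Form II:** all data are time-invariant, $A$ is nilpotent, and $P$ is the stabilizing solution of the $\mathcal H_\infty$ Riccati equation, as in [7]. The dimensions are unrestricted.

*Lemma 10:* Consider a regular program of bounded width without parameters, whose intervals are $[-1,1]$ and whose stage functions are 1-strongly concave. There is a polynomially bounded integer $\Theta$ with the following property. For each integer $j\ge2$, a problem of either form can be constructed in time polynomial in $j$ and the size, with $N=j\Theta$ and curvature bounds $\theta_k=1/j$. The first component $u$ of its solution $u_0^*$ satisfies
$$u=\arg\max_{|z|\le1}\big(F_1(z)-uz\big). \tag{13}$$

*Proof:* There are four steps.

*Step 1: removal of offsets.* Replace each linear term $cz_k$ of $q$ by $-|c|H(2-\mathrm{sgn}(c)z_k)$, and discard constants. This adds functions of single variables that are constant on $[-1,1]$, so the hypotheses persist. Now
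$$f=q(z)-\sum_i\kappa_iH(a_i^Tz+b_i)$$
with $q$ a quadratic form.

Let $\Omega$ bound $\|\nabla^2q\|$ and the Lipschitz constants of all $\nabla F_k$. Put $K=3(\Omega+1)^2$, $\sigma_k=3^{m-k}$ and $\Gamma=1+\max_i\kappa_i|b_i|$. With parameters $\sigma,u$ and new variables $\zeta_i,z_k'\in[-1,1]$, define
$$\begin{aligned}
\tilde f={}&\tfrac12u^2-uz_1+q(z)+\sum_i\big[\Gamma\sigma\zeta_i-\tfrac12\zeta_i^2-\kappa_iH(a_i^Tz+b_i\zeta_i)\big]\\
&-K\sum_k\Big[2H\Big(\frac{\sigma/\sigma_k+z_k}2\Big)+2H\Big(\frac{\sigma/\sigma_k-z_k}2\Big)+\tfrac12(z_k-z_k')^2\Big].
\end{aligned}$$
Place each new variable just after the last original variable in its bracket. We establish two properties.

(P1) For all real $\sigma$, $u$ and earlier variables, every stage function of $\tilde f$ is $\frac12$-strongly concave in its own variable on all of $\mathbb R$.

(P2) If every $H(t)$ is replaced by $t^2/2$, then $\tilde f$ is jointly $\frac12$-strongly concave in its variables.

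Property (P2) follows from $z^2+(z-z')^2\ge\frac13(z^2+z'^2)$ and the choice of $K$. Property (P1) is immediate for $\zeta_i$ and $z_k'$, which occur only in their own brackets. Maximize over these variables. Since $\tilde f$ is even in all its arguments together, we may assume $\sigma\ge0$.

The second line of $\tilde f$ becomes $\sum_k\pi_k(z_k)$. Each $\pi_k$ is concave and $C^1$, with $\pi_k''\le-K$ outside $[-1,1]$. Inside $[-1,1]$, we have $\pi_k''=-K$ if $\sigma\le\sigma_k$, while $\pi_k$ is constant if $\sigma\ge3\sigma_k$.

If $\sigma\le1$, every $\pi_k$ is $K$-strongly concave and the maximized $\zeta_i$-brackets are concave in $z$. The objective is then jointly 1-strongly concave, which gives (P1).

If $\sigma\ge1$, then $\zeta_i=1$ is optimal for every $z$. Up to a constant, the objective is $f+\sum_k\pi_k-uz_1$. Let $k$ be the least index with $\sigma_k\le\sigma$. For $l>k$, $\pi_l$ is constant on $[-1,1]$, so it does not alter the maximization over $z_l$. Moreover $F_l+\pi_l$ has second derivative at most $-1$ in $z_l$, both inside and outside that interval.

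For $l<k$, $\pi_l$ is $K$-strongly concave. Almost everywhere, the Hessian of $F_k+\sum_{l\le k}\pi_l$ in a direction $(y,t)\in\mathbb R^{k-1}\times\mathbb R$ is therefore at most
$$(\Omega-K)\|y\|^2+2\Omega\|y\||t|-t^2\le-\tfrac12(\|y\|^2+t^2).$$
Partial maximization preserves strong concavity, so (P1) holds at the remaining stages too.

*Step 2: dynamics and cost.* Rename all the variables of $\tilde f$ as $z_1,z_2,\dots$ The parameter $\sigma$ is a constant state, with initial value $3^m$. The parameter $u$ is the first control, confined to $[-1,1]$. By (8), each term $-\kappa H(\xi)$ is produced by a new control $u'\in[-1,1]$ with cost $\kappa(\frac12u'^2-u'\xi)$. This control occurs nowhere else, so it may be applied at any time after $\xi$ is known.

Let $\nu>1$ be a moderate number, specified below. Set $\delta=1/(2\nu)$ and $\rho=1+1/(3j)$. Choose $r=O(j\log(1/\delta))$ with $\rho^{2r}\ge1+1/\delta$, and put
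$$Z=\sum_{i=1}^r\rho^{2i},\qquad\alpha_i=\rho^{2i}/Z,\qquad\gamma^2=\nu/Z.$$
Each variable $z$ is accumulated in one state coordinate over $r$ consecutive time steps, as $z=\sum_i\alpha_iv_i$. The disturbances at these steps are $w_i=\rho^iv_i\in[-\rho^i,\rho^i]$. Add $\frac12\nu z^2$ to the cost. Then
$$\nu z^2-\gamma^2\sum_iw_i^2=\nu\Big(z^2-\sum_i\alpha_iv_i^2\Big)\le0,$$
with equality when all $v_i=z$. The successive maximum values are thus those of $\tilde f$.

The state stores each variable and control until its last use. Half of the square term of each control supplies $R_k\succ0$. The other half is charged together with that control's cross term. All charges other than $R_k$ are made through $Q_k$ or $P$, once the quantities involved are in the state.

Divide $\frac12\nu z^2$ equally among the charging times at which $z$ is stored. At each charging time also add $\frac12\nu\sigma^2$, which does not affect any decision. The number of charging times does not depend on $r$, and every control in a charge has a positive diagonal coefficient there. A Schur complement argument therefore gives $Q_k,P\succeq0$ for a moderate $\nu$ independent of $j$.

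Steps that need no control or no disturbance have $B_k=0$ or $D_k=0$. Pad the horizon with idle steps to $N=j\Theta$. At $\sigma=3^m$ all $\pi_k$ are constant on $[-1,1]$. The first control therefore minimizes $\frac12u^2+\max_{|z|\le1}(F_1(z)-uz)$, which gives (13).

*Step 3: curvature.* Let $t$ be the partial sum after the $i$th disturbance of $z_k$, and let the other state coordinates be arbitrary. Up to a term independent of $t$, the cost-to-go is
$$\max_{v_{i+1},\dots,v_r}\ \tilde F_k(z)+\tfrac12\nu z^2-\tfrac12\nu\sum_{l>i}\alpha_lv_l^2,\qquad z=t+\sum_{l>i}\alpha_lv_l. \tag{14}$$
Here $\tilde F_k$ is the stage function of $\tilde f$, with earlier arguments suppressed. Define $c>0$ by $\nu/c=(1-\delta)^{-1}-\sum_{l>i}\alpha_l$. The Cauchy-Schwarz inequality gives
$$(1-\delta)\nu z^2-ct^2-\nu\sum_{l>i}\alpha_lv_l^2\le0. \tag{15}$$
The maximand in (14), less $\frac12ct^2$, equals $\tilde F_k(z)+\frac14z^2$ plus half the quadratic form (15). By (P1) it is jointly concave. Hence (14) has curvature at most $c$ in $t$.

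Since $\partial t/\partial w_i=\rho^i/Z$, the curvature in $w_i$ relative to $\gamma^2$ is at most
$$\frac{\alpha_ic}\nu\le\frac{\alpha_i}{\delta+\alpha_1+\dots+\alpha_i}\le\rho^2-1\le\frac1j.$$
The middle inequality follows by summing the geometric series and using $\alpha_1\le\delta(\rho^2-1)$.

*Step 4: the two forms.* For Form I, apply the Huber controls one at a time, as soon as their arguments are known. Bounded width then gives a bounded state dimension.

For Form II, first apply all the Huber controls together at the last step. The bound of Step 3 now remains valid if all constraints are dropped from any time onward. Indeed, doing so replaces every $H(t)$ by $t^2/2$, so $\tilde f+\frac14\|z\|^2$ is jointly concave by (P2). Each later variable contributes the concave form $\frac12\nu\big((1-\delta)z^2-\sum_l\alpha_lv_l^2\big)$, and the current variable is handled by (15). The objective is strongly concave in the remaining disturbances, so all the maxima exist. In particular, the unconstrained problem has rational value matrices $P_0,\dots,P_N\succeq0$ of polynomial length.

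Now use a state with blocks $x^0,\dots,x^N$, independent inputs $u^i,w^i$, and the time-invariant dynamics
$$x^0_+=0,\qquad x^{i+1}_+=A_ix^i+B_iu^i+D_iw^i.$$
Take the products of the constraint sets and the weights
$$Q=\mathrm{diag}(Q_0,\dots,Q_{N-1},P_N),\quad R=\mathrm{diag}(R_0,\dots,R_{N-1}),\quad P=\mathrm{diag}(P_0,\dots,P_N).$$
Then $P$ solves the algebraic Riccati equation with $\gamma^2I-D^TPD\succ0$. The open and closed loop matrices are nilpotent, so $P$ is stabilizing and gives the unconstrained infinite horizon cost.

Each cost-to-go is a sum over independent copies of the time-varying problem. In each copy the constraints are either all present or dropped from some time onward. Thus (3) holds with $\theta_k=1/j$. The copy that starts in block 0 at time 0 is fully constrained, so (13) holds. □

*Theorem 11:* The following statements hold for problems of Form I and for problems of Form II.

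(i) For each fixed $0<a<1$, computing $u_0^*$ under the promise $\theta_k\le N^{-a}$ for all $k$ is polynomially equivalent to SVL.

(ii) Suppose that, for some $\varepsilon>0$, SVL instances of size $n$ cannot be solved in time $2^{O(n^\varepsilon)}$. Then there is a constant $c$ such that $u_0^*$ cannot be computed in polynomial time under the promise $\theta_k\le\min\{\frac12,(\log_2N)^c/N\}$ for all $k$.

*Proof:* Lemma 5 gives the reduction to SVL. For the converse, apply Lemmas 7 and 9 with $\Lambda\ge32L$. The maximizer of $F_1$ is then within $1/(16L)$ of $c_T/(2L)$.

Rescale the auxiliary intervals to $[-1,1]$. Multiply the program by a moderate number so that all stage functions are $16L$-strongly concave, and apply Lemma 10. The linear term in (13) moves the maximizer by at most $1/(16L)$. Hence $c_T$ is the integer nearest to $2Lu$.

Here $N=j\Theta$ and $\theta_k=1/j=\Theta/N$, with $\Theta$ polynomial in $n$. For (i), choose a polynomially bounded $j$ with $j^{1-a}\ge\Theta^a$, so that $1/j\le N^{-a}$.

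For (ii), take $\varepsilon$ rational without loss of generality, and choose $j=2^{\lceil n^\varepsilon\rceil}$. Then $\Theta\le(\log_2N)^c$ for a constant $c$, and the control problem is constructed in time $2^{O(n^\varepsilon)}$. A polynomial time algorithm would contradict the hypothesis. □

*Corollary 12:* Deciding whether Assumption 1 holds is coNP-hard for either form. For any fixed $\theta\in(0,1)$, this remains true under the promise that either Assumption 1 fails or (3) holds with all $\theta_k\le\theta$.

*Proof:* Given a Boolean circuit $g$, use Lemma 6 to build a network with two initial choices, followed by gates, whose payoff on $[-1,1]^2$ is
$$-\tfrac12(z_1^2+z_2^2)+z_2^2\sum_cg(c)\beta_1(Lz_1-c).$$
Apply the constructions of Lemmas 9 and 10 with $j\ge1/\theta$, using a priori bounds determined by the circuit size. If $g$ is unsatisfiable, the network is regular and (3) holds.

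If $g(c)=1$, fix a prefix of moves that produces $z_1=c/L$ and ends just before the disturbances of $z_2$. The gate estimates of Lemma 9 still apply. They show that $\partial\hat G_2/\partial z_2$ is within $\Lambda^{-9}$ of $z_2$ on $[-1,1]$.

Suppose Assumption 1 holds. Set all the disturbances of $z_2$ to their upper bounds, or all to their lower bounds, and continue optimally. Both completions satisfy the conditions of Lemma 1(i), which contradicts uniqueness. □

## V. EXAMPLE

A scalar example shows that the dependence on $C$ in Theorem 2 is attained by Algorithm 1. Take $x_{k+1}=x_k+w_k$ with $|w_k|\le1$, $Q_k=0$, $\gamma=1$ and $P=p$, where $0<Np<1$.

The curvature of $V_k$ is bounded by its unconstrained value $p_k=p/(1-(N-k)p)$. We may therefore take $\theta_k=p_{k+1}$, and the product telescopes to $C=1/(1-Np)$.

Choose $x_0$ so that $w^*=px_0/(1-Np)$ lies in $(0,1)$, and start from $\mathbf w=0$. All components of each iterate are equal, and they obey $w^+-w^*=Np\,(w-w^*)$. The cost error is multiplied by exactly $(1-1/C)^2$ at each iteration. The iteration count predicted by Theorem 2 is thus correct to within a factor of two.

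For $N=100$ and $p=0.009$, all $\theta_k$ are below $0.083$ and $C=10$. The true factor is $0.81$, against a guaranteed $0.9$.

## VI. CONCLUSIONS

Under global curvature bounds, closed loop min-max control can be computed exactly from nominal QPs, in time polynomial in the size and in $\prod_k(1-\theta_k)^{-1}$. For $\theta_k=N^{-a}$, the problem is polynomial when $a\ge1$ and equivalent to SVL when $0<a<1$. Unless SVL is tractable, neither the solver of [7] nor any other exact method has a polynomial worst-case bound based on a fixed concavity margin alone. For time-varying systems this is so even in bounded dimension.

Two questions are not settled here. One is the complexity for relative curvatures between $\log N/N$ and $(\log N)^c/N$. The other is whether Theorem 2 extends to state constraints, under which the cost-to-go need not be differentiable.
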